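# A Lagrangian Dispatching Rule for Dynamic Job Shops, and the Speed Needed for Online Weighted Tardiness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagrangian relaxation (LR) certifies the quality of a job shop schedule, but needs all parts in advance. Dispatching rules work as parts arrive, but carry no certificate. This paper studies how much extra machine speed is needed to have both. The route, integer processing times, due date and weight of a part become known when it arrives, and the objective is weighted linear or quadratic tardiness. Let $W$ be the ratio of the largest to the smallest weight, $p_{\max}$ the longest processing time, and $\mu$ the largest number of operations of a part. A preemptive rule is given whose cost, at speed $O(\log\log(Wp_{\max})+\log^2\mu)$, never exceeds the LR lower bound of the unit-speed shop. This speed does not depend on the number of parts, the number of machines, the horizon, the load or the due dates. Without preemption, an additional $O(p_{\max})$ suffices. For bounded $\mu$, matching lower bounds show that the least speed permitting a constant cost ratio is $\Theta(\log\log(Wp_{\max}))$ with preemption and $\Theta(\log\log W+p_{\max})$ without. If the number of machines is unrestricted, the speed must also grow at least as $\sqrt{\log\mu/\log\log\mu}$, even for unit times and weights. The lower bounds hold for randomized rules.

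## 1. Introduction

Due date performance in job shops is commonly pursued in two ways. In Lagrangian relaxation, machine capacity is priced, each part is planned separately, and a list scheduling heuristic removes the conflicts [1]. The dual cost then bounds the distance from optimality. In dispatching, a priority index selects the next operation, and nothing needs to be known about future orders. Fang, Luh and Chen [2] brought the two together. They steered the multipliers by variable target values, and broke ties in list scheduling by the SPT/CR (Shortest Processing Time and Critical Ratio) index. That index was chosen because simulations had found it reliable over a range of loads and due dates [3].

This raises a basic question. Can a rule that sees parts only when they arrive be guaranteed to stay close to the Lagrangian bound, for every load and every set of due dates? A standard way to quantify the answer is to give the rule faster machines and ask how much speed compensates for its ignorance of the future [4].

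Most known answers concern parts with one operation. The earliest due date rule meets all due dates at speed 2 on identical preemptive machines whenever this is possible at unit speed [5]. On one preemptive machine, speed $2+\varepsilon$ gives a constant cost ratio if all costs are multiples of one function of the flow time [6], and speed $1+\varepsilon$ does so for part-dependent differentiable concave costs [7]. Other part-dependent costs are treated in [8], with guarantees that depend on the shapes of the cost functions. Tardiness is difficult because each part has its own due date, before which delay is free. Im, Moseley and Pruhs [6] showed that no constant speed suffices for arbitrary part-dependent costs. The lack of competitive algorithms for that problem, which contains weighted tardiness, is noted in [7], although good offline approximations exist ([9], [10]). For parts with several operations, guarantees have been obtained for flow time objectives on lines and trees ([11], [12]).

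In this paper, the required speed is determined up to a constant factor for job shops with a bounded number of operations per part. It is *doubly logarithmic* in the range of the weights. A rule is developed that solves small dual problems as time advances, with prices bounded from below by variable targets. At speed $O(\log\log(Wp_{\max})+\log^2\mu)$, plus $O(p_{\max})$ if preemption is forbidden, its tardiness cost is at most the Lagrangian bound (Theorem 1). The rule also handles arbitrary nondecreasing part-dependent costs, with cost ratio 2 and with $W$ replaced by the spread of the costs. Theorem 2 shows that the terms $\log\log(Wp_{\max})$ and $p_{\max}$ are necessary already on one machine, and that some power of $\log\mu$ is necessary in general shops. By comparison, SPT/CR used alone needs speed $\Omega(\sqrt W)$.

Several ingredients are known. Batches of doubling length were used in [13], aligned intervals in [14], dual fitting under extra speed in [15], and random starting delays in [16] and [17]. Two rounding theorems are taken from [18] and [19]. The new elements are the target mechanism, the proof that $N$ price levels overload the machines by a factor of only $O(\log N)$, and the two main lower bound constructions.

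## 2. Problem Formulation

There are $M_h\ge1$ identical machines of type $h$, and finitely many parts. Part $i$ arrives at an integer time $r_i\ge0$ and consists of at most $\mu$ operations, to be performed in order. Operation $(i,j)$ requires an integer time $p_{ij}\ge1$ on a given machine type. A route may visit a type more than once. Let $p_i^h$ be the total work of part $i$ on type $h$, and put

$$P_i=\sum_h p_i^h,\qquad P=\max_i P_i\le\mu p_{\max}.$$

The flow time $x_i$ of part $i$ is its completion time minus $r_i$. The objective is

$$J=\sum_i F_i(x_i), \tag{2.1}$$

where each $F_i$ is nonnegative, nondecreasing and not identically zero. The main case is *weighted tardiness*,

$$F_i(x)=\omega_i\max(0,\,r_i+x-d_i)^\gamma,\qquad \gamma\in\{1,2\}, \tag{2.2}$$

with integer due dates $d_i\ge r_i$, positive weights, and $W=\max_i\omega_i/\min_i\omega_i$. For $\gamma=2$ this is the objective of [2], with arrival times in place of earliness penalties.

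The costs are said to have *spread* at most $\Gamma\ge1$ if, for all $i$, $i'$ and $x$,

$$F_i(x/2)>0\quad\Longrightarrow\quad F_{i'}(x)\le\Gamma F_i(x). \tag{2.3}$$

For (2.2) one can take $\Gamma=4W$, because $F_i(x/2)>0$ implies $F_i(x)\ge\omega_i(x/2)^\gamma$. For arbitrary costs whose nonzero values lie in $[F_{\min},F_{\max}]$, one can take $\Gamma=F_{\max}/F_{\min}$. This includes the weighted number of tardy parts.

An *online rule* learns all the data of a part at its arrival, and nothing about it earlier. At *speed* $s\ge1$, operation $(i,j)$ takes time $p_{ij}/s$. With *preemption*, an operation can be interrupted and resumed on any machine of its type. Let $J^*$ be the optimal cost at unit speed, without preemption and with all parts known in advance. A rule is *$\rho$-competitive* on a class of instances if its expected cost is at most $\rho J^*$ on each of them. Logarithms are to base 2 unless indicated, and are taken to be at least 1 inside asymptotic bounds.

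## 3. Solution Methodology

The rule has two levels. The high level admits each part to a time interval within which it will be processed. The low level, described in Section 4, dispatches the operations.

*A. The Lagrangian Bound:* Let the multipliers $\lambda_h(t)\ge0$ be step functions with bounded support. A *plan* for part $i$ performs its operations in order at unit speed, beginning no earlier than $r_i$, with interruptions allowed. Its *charge* $\Lambda$ is the integral, over the times at which the part is processed, of the multiplier of the type in use. With $x$ denoting the flow time of the plan, the subproblem cost and the dual function are

$$L_i(\lambda)=\inf_{\text{plans}}\{F_i(x)+\Lambda\},\qquad q(\lambda)=\sum_iL_i(\lambda)-\sum_hM_h\int\lambda_h(t)\,dt. \tag{3.1}$$

Let $q^*=\sup_\lambda q(\lambda)$. In a feasible unit-speed schedule the charges total at most $\sum_hM_h\int\lambda_h$. Hence $q^*$ is a lower bound on the cost of every such schedule, preemptive or not. Setting $\lambda_{kh}=\int_k^{k+1}\lambda_h$ shows that $q^*$ is also at most the optimal dual cost of the discrete-time relaxation of [1] and [2], applied to (2.1). A guarantee against $q^*$ therefore holds against all of these quantities.

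*B. Opportunities, Bids and Targets:* A *dyadic interval* has the form $[k2^n,(k+1)2^n)$, with integers $k\ge0$ and $n$. Two such intervals are nested or disjoint. For each $n$ with $8\cdot2^n\ge P_i$, the first dyadic interval of length $2^n$ that begins at or after $r_i$ is called an *opportunity* of part $i$. It begins before $r_i+2^n$, and a longer opportunity never begins before a shorter one. For any dyadic interval $U$, define the *value*

$$v_i(U)=F_i(8|U|). \tag{3.2}$$

Fix a parameter $\rho\ge2$. Part $i$ will be admitted to one of its opportunities, denoted by $Q_i$, at prices $\pi_h(Q_i)$ per unit of work. It then places the following *bid* for type $h$ on every dyadic interval $U\supseteq Q_i$:

$$b_{ih}(U)=\rho\,\pi_h(Q_i)+v_i(U)/P_i. \tag{3.3}$$

The *target* $w_h(U)$ is the largest $c\ge0$ such that the parts admitted so far satisfy

$$\sum_{i:\ Q_i\subseteq U,\ b_{ih}(U)\ge c}p_i^h\ \ge\ 60M_h|U|. \tag{3.4}$$

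It is zero if there is no such $c$. Targets never decrease, and only finitely many are positive.

*C. Admission with Variable Targets:* Each dyadic interval $Q$ is examined at its beginning time. Among intervals with the same beginning time, shorter ones are examined first.

**Lagrangian Admission**

*Step 0 (Find the candidates).* The candidates are the parts not yet admitted that have $Q$ as an opportunity and satisfy $v_i(Q)>0$. If there are none, skip $Q$.

*Step 1 (Read the targets).* Set $\underline\pi_h=\max_{U\supseteq Q}w_h(U)$ for each $h$.

*Step 2 (Compute the prices).* Solve the following linear program over the candidates:

$$\max_{0\le y\le1}\ \sum_i\Big(v_i(Q)-\sum_hp_i^h\underline\pi_h\Big)y_i\quad\text{subject to}\quad\sum_ip_i^hy_i\le68M_h|Q|\ \text{ for all }h. \tag{3.5}$$

Let $\eta_h\ge0$ be optimal multipliers of the capacity constraints, and set $\pi_h(Q)=\underline\pi_h+\eta_h$.

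*Step 3 (Admit parts).* Round the fractional entries of $y$ to 0 or 1, changing each sum $\sum_ip_i^hy_i$ by at most $8|Q|$. Admit to $Q$ the parts with $y_i=1$, and update the targets.

The following two lemmas and proposition describe the outcome.

**Lemma 1.** Step 3 can always be carried out, and every part is eventually admitted. For each interval $Q$ that is not skipped:

(i) An admitted candidate satisfies $\sum_hp_i^h\pi_h(Q)\le v_i(Q)$. Every other candidate satisfies $\sum_hp_i^h\pi_h(Q)\ge v_i(Q)$.

(ii) The work on type $h$ admitted to $Q$ is at most $76M_h|Q|$.

(iii) After Step 3, and at all later times, $\pi_h(Q)\le\max_{U\supseteq Q}w_h(U)$.

*Proof.* See Appendix.

**Lemma 2.** Suppose the costs have spread at most $\Gamma$, and let $N=1+\lfloor\log_\rho(\Gamma P)\rfloor$. For every type $h$ and dyadic interval $U$,

$$\sum_{i:\ Q_i\subseteq U}p_i^h\ \le\ \big(348+272\lceil\log N\rceil\big)M_h|U|. \tag{3.6}$$

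*Proof.* See Appendix.

The final targets supply the certificate. For $U=[u,u+|U|)$, let $\hat U=[u-|U|,\,u+9|U|)$, and define

$$\lambda_h(t)=\frac2\rho\max\{w_h(U):\ t\in\hat U\},\qquad t\ge0. \tag{3.7}$$

**Proposition 1.** The multipliers (3.7) satisfy $\sum_iF_i(4|Q_i|)\le\rho\,q(\lambda)$.

*Proof.* See Appendix.

*Remark:* The two terms of a bid have different roles. The first forces prices to rise geometrically in an interval that keeps filling up. The second ensures that, once $U$ has filled up, only $N$ price levels remain possible inside it. This makes (3.6) independent of the horizon. Allowing each level a separate share of capacity would give a factor $N$ in (3.6). The dyadic alignment reduces it to $\log N$.

## 4. Obtaining Feasible Schedules

Admission controls the total work in each dyadic interval, but ignores precedence. To restore it, each operation receives a *window* when its part is admitted. The *intensity* of an operation is $p_{ij}$ divided by the length of its window.

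**Lemma 3.** The operations of the parts admitted to $Q$ can be given dyadic windows inside $Q$ such that:

(i) The windows of each part are disjoint and follow the order of its operations.

(ii) The window of $(i,j)$ has length at least $p_{ij}/128$ and at least $|Q|/(32\mu)$.

(iii) At each time, the operations of type $h$ whose windows contain that time have total intensity $O(\log(2\mu))M_h$.

The windows can be found in expected polynomial time from the data of these parts alone.

*Proof.* See Appendix.

An unfinished operation is *ready* when its window has begun and its predecessor is complete. The ready operations of each type are listed by increasing window length, with ties broken in any fixed order. With preemption, the first $M_h$ operations of the list are processed at all times. Without preemption, a free machine takes the first waiting operation of the list. The complete rule is called *Lagrangian dispatching*. It is online, and requires no advance knowledge of $\Gamma$, $\mu$, $p_{\max}$ or the horizon.

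**Theorem 1.** There is an absolute constant $C$ with the following property. Let $\rho\ge2$, and let the costs have spread at most $\Gamma$. If preemptive Lagrangian dispatching runs at speed

$$s\ \ge\ C\Big(\log\big(2+\log_\rho(\Gamma p_{\max})\big)+\log^2(2\mu)\Big), \tag{4.1}$$

then its flow times satisfy

$$\sum_iF_i(2x_i)\le\rho\,q^*. \tag{4.2}$$

The same holds without preemption if $Cp_{\max}$ is added to the right side of (4.1). For weighted tardiness, with $\Gamma=4W$ and $\rho=2$, the resulting cost satisfies $J\le q^*\le J^*$.

*Proof.* First consider the operations of type $h$ whose windows lie in a dyadic interval $U$. Those admitted to intervals $Q\subseteq U$ are covered by Lemma 2. The others are admitted to intervals $Q\supsetneq U$, and Lemma 3(ii) gives $|Q|\le32\mu|U|$. There are at most $\log(32\mu)$ such intervals. By Lemma 3(iii), each contributes work $O(\log(2\mu))M_h|U|$. Since $P\le\mu p_{\max}$, the total work is at most $BM_h|U|$, where $B$ is a constant multiple of the parenthesized expression in (4.1).

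Next, every operation is shown to finish within its window. Otherwise, take an operation that fails to do so and whose window $U$ ends earliest. Let $h$ be its type. All operations whose windows end by the beginning of $U$ are complete by then, so the chosen operation is ready throughout $U$. Any operation ahead of it in the list during $U$ has a window that meets $U$ and is no longer than $U$. That window lies in $U$. Such operations can therefore occupy all $M_h$ machines for a time of at most $B|U|/s$.

The chosen operation itself needs time $p_{ij}/s\le128|U|/s$. With preemption it finishes within $U$ if $s\ge B+128$, a contradiction. Without preemption, no operation behind it in the list can start while it waits. Operations already running when $U$ begins finish within time $p_{\max}/s$. This is at most $128p_{\max}|U|/s$, because $|U|\ge1/128$. Hence $s\ge B+128+128p_{\max}$ gives the same contradiction.

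Part $i$ thus finishes by the end of $Q_i$, so $x_i\le2|Q_i|$. Proposition 1 gives (4.2). Finally, the costs (2.2) are convex and vanish at zero, so $F_i(x_i)\le F_i(2x_i)/2$. ∎

## 5. Worst-Case Results

This section gives limits that apply to all online rules.

**Theorem 2.** Let the objective be (2.2), with $\gamma=1$ or $\gamma=2$. Consider a possibly randomized online rule of speed $s$. In (i) and (ii) it may preempt.

(i) Suppose it is $\rho$-competitive, $\rho\ge2$, on all one-machine instances with one operation per part, weight ratio at most $W$ and processing times at most $p_{\max}$. Then $s=\Omega\big(\log(2+\log_\rho(Wp_{\max}))\big)$.

(ii) Suppose it has a finite competitive ratio on all shops with one machine per type, unit times, unit weights, and routes of at most $\mu$ distinct machines. Then $s=\Omega\big(\sqrt{\log\mu/\log\log\mu}\big)$.

(iii) Suppose it is nonpreemptive and has a finite competitive ratio on all one-machine instances with one operation per part, unit weights and processing times at most $p_{\max}$. Then $s>p_{\max}/2$.

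The three statements are proved in Examples 1 to 3. Together with Theorem 1, they give the following.

**Corollary.** Fix $\mu$ and $\rho\ge1$. The least speed at which a $\rho$-competitive rule exists for weighted tardiness in job shops is $\Theta(\log\log(Wp_{\max}))$ with preemption, and $\Theta(\log\log W+p_{\max})$ without.

**Example 1**

In this example every lot must be taken seriously while it is current, although later arrivals make its weight negligible.

Fix an integer $D\ge1$. Put $\ell_a=2\cdot3^a$ for $0\le a<D$, and let

$$H=\ell_{D-1},\qquad S=DH/2,\qquad\beta=4\lceil\rho\rceil H(H+S)^2.$$

For each $a$, divide $[0,H)$ into intervals of length $\ell_a$. Each such interval $Q$ receives a lot of total work $|Q|/2$, which arrives when $Q$ begins and is due when $Q$ ends. All lots together have work $S$. The *checkpoint* $e(Q)$ is the beginning time of $Q$ plus $2|Q|$. It is an integer between 1 and $2H$.

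Every part in the lot has weight $\beta^{e(Q)}$ per unit of work. This can be arranged in two ways:

- Use unit-time parts of weight $\beta^{e(Q)}$. Then $W\le\beta^{2H}$ and $p_{\max}=1$.
- Use unit-weight parts of length $\beta^{-e(Q)}$. Multiplying all times by $\beta^{2H}$ makes the data integral and preserves cost ratios. Then $W=1$ and $p_{\max}\le\beta^{2H}$.

The argument below uses the unscaled times and covers both versions.

For an integer $\tau$, let $I_\tau$ be the instance consisting of the lots that arrive before $\tau$. Call a lot of $I_\tau$ *current* if $e(Q)\ge\tau$. At most two lots of each length are current.

All current lots can be completed on time at unit speed. To see this, take any time interval $A$, and consider the current lots whose intervals lie in $A$. Let $\ell_a$ be the largest length among these intervals. The lots of that length have work at most $|A|/2$. The shorter ones have work at most $\sum_{a'<a}\ell_{a'}<\ell_a/2\le|A|/2$. By Hall's theorem, each current lot can be assigned enough unit time slots within its own interval. Each slot holds a whole number of parts, so no preemption is needed.

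The other lots of $I_\tau$ have total weight at most $\beta^{\tau-1}S$, and can be processed in $[H,H+S]$. Thus

$$J^*(I_\tau)\le\beta^{\tau-1}S(H+S)^2. \tag{5.1}$$

Let $Y_\tau$ be the total length of the parts with checkpoint $\tau$ that the rule has not completed by time $\tau$. These parts are tardy by at least 1, so they cost at least $\beta^\tau Y_\tau$. Competitiveness on $I_\tau$ and (5.1) give $\mathbb E[Y_\tau]\le S/(4H)$.

Before time $\tau$, the rule cannot distinguish $I_\tau$ from the full instance. The same bound therefore holds on the full instance, for every $\tau$. Summing over $\tau\le2H$ shows that the expected work completed by time $2H$ is at least $S/2$. Hence $2Hs\ge S/2$, or $s\ge D/8$.

Finally, $\log_\rho\beta^{2H}\le2^{O(D)}$, uniformly in $\rho\ge2$. One of the two versions is therefore available with $D$ of order $\log\log_\rho\max(W,p_{\max})$, whenever this quantity exceeds a constant. In the remaining cases $s\ge1$ suffices. This proves (i).

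**Example 2**

In this example all due dates can be met offline. A gate machine forces the rule to delay one of several groups, and later arrivals are placed on the route of that group.

Round $s$ up to an integer. Only the fact that a machine performs at most $s$ units of work per unit of time will be used. Assume first that the rule is deterministic. Put

$$g=12s,\quad D=4gs+1,\quad R=2g^D,\quad\mu_0=1+R(2g)^D,\quad n_a=g^a\mu_0,\quad\ell_a=gn_a.$$

Arrange machines in $R$ rows and $(2g)^D$ columns. A part *sweeps* a set $Z$ of columns by visiting the machines of $Z$ in the first row from left to right, then those in the second row, and so on. Each visit is a unit operation.

A *game of level $a$* is played on a set of $(2g)^a$ columns, and has an *active interval* $[t,t+\ell_a)$. A game of level 0 releases no parts. Its single column is called *hot* during its active interval. A game of level $a\ge1$ has its own additional gate machine, and proceeds as follows.

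1. Divide the columns into $g$ equal zones. At time $t-3n_a$, release a group of $n_a$ parts for each zone, all due at $t+\ell_a$. Each part has a unit operation on the gate and then sweeps its zone.

2. At time $t-3n_{a-1}$, select a zone whose group has completed the fewest gate operations under the rule.

3. Divide the selected zone into two equal halves, and the active interval into $g$ intervals of length $\ell_{a-1}$. Play games of level $a-1$ with these active intervals, using the two halves alternately.

The instance is one game of level $D$, with $t=3n_D$. Each route consists of at most $\mu_0$ distinct machines.

*All due dates can be met at unit speed.* The claim, proved by induction, is that a game and its subgames can be scheduled on time within $[t-3n_a,\,t+\ell_a]$, using only their own columns and gates. Send the groups through the gate one after another, with the selected group first, and let each part continue without waiting. The selected group finishes by $t-2n_a+\mu_0\le t-n_a$. This precedes the first release in any subgame. The other groups use other zones and finish by $t+\ell_a$. Two subgames on the same half have active intervals separated by at least $\ell_{a-1}\ge3n_{a-1}$, so their schedules do not overlap. This proves the claim, and $J^*=0$.

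*The rule misses a due date.* Suppose it does not, and consider a game of level $a\ge1$. At the moment of selection, at most $3sn_a$ gate operations are complete. At most $n_a/4$ of them belong to the selected group. At most $3sn_{a-1}=n_a/4$ further units of gate work are performed by time $t$. To account for partly processed operations as well, "fewest gate operations" in item 2 is measured in units of gate work, with fractions counted. The selected group has then received at most $n_a/2$ units of gate work by time $t$. Hence at least $n_a/2$ of its parts perform their entire sweep within the active interval.

During that interval, the hot column lies in the selected zone and changes at fewer than $g^a\le R/2$ instants. Each of these parts therefore crosses at least $R/2$ rows without a change of the hot column. Each such crossing includes one unit of work on a machine while its column is hot. The group thus performs at least $n_aR/4=R\ell_a/(4g)$ units of hot work.

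The active intervals of each level partition the active interval of the top game. Summing over the $D$ levels gives at least $DR\ell_D/(4g)>sR\ell_D$ units of hot work. But exactly one column is hot at each time of that interval, so at most $sR\ell_D$ units are possible. This is a contradiction.

The construction produces only finitely many instances, all with $J^*=0$. A randomized rule with a finite ratio meets all due dates on all of them with probability one. Fixing its random choices would give a deterministic rule that does so, which is impossible. A finite ratio therefore requires $\mu<\mu_0=2^{O(s^2\log(2s))}$. This proves (ii).

**Example 3**

Release a part of length $p=p_{\max}$ at time 0, due at $3p$. A rule with a finite ratio must finish it on time. It therefore starts the part in $[k-1,k)$ with positive probability, for some integer $k\ge1$. Now add a unit part that arrives at $k$ and is due at $k+1$. Offline, the long part can use one of $[0,p]$ and $[2p,3p]$, so $J^*=0$. If $s\le p/2$, then with positive probability the long part occupies the rule's machine throughout $[k,k+1)$, and the unit part is tardy. This proves (iii).

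**Example 4**

For comparison, consider SPT/CR used alone on one machine. The index of a waiting single-operation part is $\omega_i/\max(p_i,d_i-t)$. Let $n=\lceil s\rceil$ and $W>n(n+1)$. At time 0, release $n$ unit parts of weight $W$ due at $n+1$, and one unit part of weight 1 due at 1. Then $J^*=0$. The heavy parts always have an index above $n$. The light part has an index of at most $s$, whether $p_i$ is taken as $1$ or $1/s$. It is therefore processed last and is tardy. Thus SPT/CR needs speed $\Omega(\sqrt W)$ to have any finite ratio.

## 6. Conclusions

A dispatching rule driven by Lagrange multipliers and variable targets can match the offline Lagrangian bound for weighted tardiness under every load and every set of due dates, given extra speed. For a bounded number of operations per part, the speed it uses is optimal up to a constant factor, with or without preemption. Theorems 1 and 2(i) also determine the order of the speed needed when a larger cost ratio $\rho$ is accepted.

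For long routes, the dependence on $\mu$ is only located between $\sqrt{\log\mu/\log\log\mu}$ and $\log^2\mu$. The constants are large, and no claim is made about performance at unit speed. Earliness penalties, alternative machine types and time-varying capacities are not covered.

## Appendix

**Proof of Lemma 1.** The rounding is that of Beck and Fiala [18]. Call type $h$ *large* if the candidates with fractional $y_i$ have total work $\sum p_i^h>8|Q|$. Since $P_i\le8|Q|$ for each candidate, there are fewer large types than fractional entries. The fractional entries can therefore be moved, without changing $\sum_ip_i^hy_i$ for any large type, until one more entry reaches 0 or 1. Repeat this. Once a type is no longer large, its sum changes by at most $8|Q|$ in total. This justifies Step 3 and proves (ii).

By complementary slackness in (3.5), $y_i>0$ implies $\sum_hp_i^h\pi_h(Q)\le v_i(Q)$, and $y_i<1$ implies the reverse inequality. Rounding preserves integral entries, so (i) follows.

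If $\eta_h=0$, then (iii) holds because targets never decrease. If $\eta_h>0$, the capacity constraint of type $h$ is tight, so at least $60M_h|Q|$ units of work are admitted. All their bids are at least $\pi_h(Q)$. Hence $w_h(Q)\ge\pi_h(Q)$, which proves (iii).

Finally, take an opportunity $Q$ of part $i$ so long that $v_i(Q)>0$ and $60|Q|$ exceeds the total work of the instance. If the part is still waiting, then $\underline\pi=0$ and $\eta=0$ at $Q$. By (i), it is admitted. ∎

**Proof of Lemma 2.** Throughout, work means work on type $h$. The interval $U$ itself receives at most $76M_h|U|$. List the proper dyadic subintervals of $U$ that receive positive work, in the order in which they are examined. If their total work is below $60M_h|U|$, the lemma holds. Otherwise remove the shortest initial segment of the list with work at least $60M_h|U|$. By Lemma 1(ii), this segment has work at most $136M_h|U|$.

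*Only $N$ price levels remain.* Put $\Phi=\max_iv_i(U)$ and $\varphi=\Phi/(\Gamma P)$. A part in the removed segment has $F_i(4|U|)\ge v_i(Q_i)>0$. By (2.3), it has $v_i(U)\ge\Phi/\Gamma$, and hence $b_{ih}(U)\ge\varphi>0$. Thus $w_h(U)\ge\varphi$ once that segment has been examined. Every remaining interval $Q$ in the list therefore has $\pi_h(Q)\ge\varphi$.

On the other hand, $Q$ receives a part with $p_i^h\ge1$, so Lemma 1(i) gives $\pi_h(Q)\le v_i(Q)\le\Phi$. The *level* of $Q$, defined as $\lfloor\log_\rho(\pi_h(Q)/\varphi)\rfloor$, therefore lies in $\{0,\dots,N-1\}$.

*Division into phases.* Cut the remaining list just after the last interval of the lowest level present, and call the piece before the cut a *phase*. Repeat with the rest of the list. The lowest level rises each time, so there are at most $N$ phases. The *hull* of a phase is the smallest dyadic interval containing all its members. It is contained in $U$.

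Consider a phase with hull $V$ and last member $Q^*$. Every other member $Q$ has a level at least that of $Q^*$, so $\rho\pi_h(Q)>\pi_h(Q^*)$. All parts admitted to these other members thus bid more than $\pi_h(Q^*)$ on $V$. If their work were at least $60M_h|V|$, then $w_h(V)>\pi_h(Q^*)$ would hold when $Q^*$ is examined. Steps 1 and 2 exclude this. After adding the work of $Q^*$, the phase has work at most $136M_h|V|$.

*Total length of the hulls.* If $V$ is the hull of a phase, then either $V$ is a member of the phase, or the phase has members in both halves of $V$. At most one phase is of the first kind. At most one is of the second kind, because phases are consecutive pieces of the list, and all intervals in the left half of $V$ are examined before all intervals in the right half. Each dyadic interval is therefore the hull of at most two phases.

For each $k\ge0$, the hulls of length $2^{-k}|U|$ thus have total length at most $2|U|$, counted with multiplicity. The hulls with $k\ge\lceil\log N\rceil$ number at most $N$, and each has length at most $|U|/N$. The sum of all hull lengths is at most $(2\lceil\log N\rceil+1)|U|$. The total work is consequently at most

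$$\big(76+136+136(2\lceil\log N\rceil+1)\big)M_h|U|,$$

which is (3.6). ∎

**Proof of Proposition 1.** All targets below have their final values. Suppose a dyadic interval $U=[u,u+|U|)$ contains an opportunity of part $i$. Then $u-|U|<r_i<u+|U|$. By (3.7),

$$x\le8|U|\quad\Longrightarrow\quad\lambda_h(t)\ge\frac2\rho w_h(U)\ \text{ for all }h\text{ and all }t\in[r_i,r_i+x]. \tag{A.1}$$

*Subproblem costs cover the costs of the parts.* The first claim is

$$\frac2\rho F_i(4|Q_i|)\le L_i(\lambda). \tag{A.2}$$

Take a plan with flow time $x$ and charge $\Lambda$. If $x\ge4|Q_i|$ or $F_i(4|Q_i|)=0$, then $F_i(x)$ is already at least the left side of (A.2).

Otherwise $P_i\le x<4|Q_i|$, so part $i$ has an opportunity $Q'$ of length $|Q_i|/2$, and $v_i(Q')=F_i(4|Q_i|)>0$. The part was a candidate at $Q'$ and was not admitted. Every $U\supseteq Q'$ satisfies $x\le8|U|$. By (A.1) and Lemma 1(iii), $\lambda_h\ge(2/\rho)\pi_h(Q')$ throughout the plan. Lemma 1(i) then gives

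$$\Lambda\ge\frac2\rho\sum_hp_i^h\pi_h(Q')\ge\frac2\rho F_i(4|Q_i|).$$

This proves (A.2).

*Subproblem costs cover the effective bids.* Define

$$z_{ih}=\max_{U\supseteq Q_i}\min\{w_h(U),\,b_{ih}(U)\}.$$

The second claim is

$$\frac2\rho\sum_hp_i^hz_{ih}\le3L_i(\lambda). \tag{A.3}$$

Again take a plan with flow time $x$ and charge $\Lambda$. For each $h$, choose an interval $U_h$ attaining the maximum. If $x\le8|U_h|$, then (A.1) gives $(2/\rho)z_{ih}\le\lambda_h$ throughout the plan. These types together contribute at most $\Lambda$ to the left side of (A.3).

For every other type, $v_i(U_h)\le F_i(x)$, and hence

$$z_{ih}\le\rho\,\pi_h(Q_i)+F_i(x)/P_i.$$

If such a type exists, then $8|Q_i|<x$, and Lemma 1(i) gives $\sum_hp_i^h\pi_h(Q_i)\le F_i(x)$. These types together contribute at most $(2/\rho)(\rho+1)F_i(x)\le3F_i(x)$. Taking the infimum over plans proves (A.3).

*Effective bids pay for the multipliers.* Fix $h$ and $c>0$. Let $\mathcal U$ be the family of maximal dyadic intervals with $w_h(U)>c$. Its members are disjoint. Since $U'\subseteq U$ implies $\hat U'\subseteq\hat U$, the set where $\lambda_h>2c/\rho$ has measure at most $10\sum_{U\in\mathcal U}|U|$.

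By (3.4), each $U\in\mathcal U$ contains admitted work of at least $60M_h|U|$ from parts with $b_{ih}(U)\ge w_h(U)$. These parts have $z_{ih}>c$, and no part is counted for two members of $\mathcal U$. Thus

$$M_h\,\big|\{t:\lambda_h(t)>2c/\rho\}\big|\le\frac16\sum_{i:\ z_{ih}>c}p_i^h.$$

Integrating over $c$, summing over $h$, and using (A.3) gives

$$\sum_hM_h\int\lambda_h(t)\,dt\le\frac16\cdot\frac2\rho\sum_i\sum_hp_i^hz_{ih}\le\frac12\sum_iL_i(\lambda).$$

By (3.1) and (A.2),

$$q(\lambda)\ge\frac12\sum_iL_i(\lambda)\ge\frac1\rho\sum_iF_i(4|Q_i|).\qquad∎$$

**Proof of Lemma 3.** The following case of a theorem of Harris and Srinivasan is used ([19], equation (4)).

*Let $\theta_i$ be independent random variables, each with finitely many values, and let $a_{ki}(\theta)\in[0,1]$. Suppose that $\sum_ka_{ki}(\theta)\le\Delta$ for all $i$ and $\theta$, where $\Delta\ge2$, and that $\mathbb E\sum_ia_{ki}(\theta_i)\le3$ for all $k$. Then there are values of the $\theta_i$ with $\sum_ia_{ki}(\theta_i)=O(\log\Delta)$ for all $k$, and they can be found in expected polynomial time.*

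Let $\nu<2\mu$ be the smallest power of two that is at least the number of operations of every part admitted to $Q$. Divide $Q$ into $16\nu$ slots of length $\delta=|Q|/(16\nu)$. Let $u_{ij}$ be the smallest power of two that is at least $\max(p_{ij}/128,\delta)$. Since $\delta$ is itself a power of two, $u_{ij}\le p_{ij}/64+\delta$. As $P_i\le8|Q|$, it follows that $\sum_ju_{ij}\le3|Q|/16$.

For part $i$, choose $\theta_i$ uniformly among the beginning times of the first $8\nu$ slots. Starting at $\theta_i$, lay out consecutive segments of lengths $2u_{ij}$ in the order of the operations. They fit in $Q$. The window of $(i,j)$ is the first dyadic interval of length $u_{ij}$ inside its segment. Each window is a union of slots, and (i) and (ii) hold for every choice of the $\theta_i$.

A given slot lies in the segment of $(i,j)$ for at most $2u_{ij}/\delta$ values of $\theta_i$. It therefore lies in the window with probability at most $4u_{ij}/|Q|$. The expected intensity contributed by $(i,j)$ to that slot is at most $4p_{ij}/|Q|$. By Lemma 1(ii), the expected total intensity of type $h$ in the slot is at most $304M_h$.

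Let $k$ range over the pairs consisting of a type $h$ and a slot. Define $a_{ki}(\theta)$ as the intensity that part $i$ contributes to this pair, divided by $128M_h$. A part has at most one window covering each slot, and every intensity is at most 128. Hence $a_{ki}(\theta)\in[0,1]$ and $\sum_ka_{ki}(\theta)\le16\nu$. The expected sums are at most $304/128<3$. The quoted theorem, with $\Delta=16\nu$, gives (iii). ∎
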